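# Convergence of the Binary Method of Successive Approximations Is Undecidable for a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary method of successive approximations (MSA) of Li and Hao flips weights so as to maximize a moving average of the Hamiltonian. We ask whether one can tell from the training data if the flipping will ever stop. For one neuron with the square loss and inputs in general position, we give an exact criterion. It can be checked in polynomial time, and it places a sharp transition at half as many samples as weights. For the squared hinge loss the question is undecidable, even though the objective is convex, a zero-loss solution is known, and the numbers of weights and samples are fixed. The same data sets work for a whole class of averaging schedules at once. In particular, no algorithm can decide whether the averaging parameter can be tuned to give convergence. With that parameter fixed, the question is PSPACE-hard.

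## 1. Introduction

Training a network with binary weights is a finite problem,
$$\min_{\theta\in\{-1,+1\}^d}J(\theta).$$
Li and Hao (2018) approach it through optimal control. Pontryagin's maximum principle (PMP) asks the weights to maximize a Hamiltonian, and their binary MSA alternates this maximization with forward and backward propagation. The iteration is stabilized by a flipping threshold and a moving average. They argue informally for convergence in linear regression with many samples, and leave the general case open.

In this paper we ask whether a convergence criterion can exist at all. There is reason to expect one. The weights take finitely many values, the average discounts the past, and the PMP identifies the possible limits. We show that for the square loss the PMP does lead to a criterion. Our main result is that, after a change to the squared hinge loss, no computable criterion exists, even for one neuron.

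The main obstacle is the moving average. A computation stored in it fades at a rate set by a schedule that the data set cannot know. We construct data on which the MSA detects when its stored values have become unreliable and restarts with higher precision.

Sec. 2 sets up the algorithm, and Sec. 3 treats the square loss. Sec. 4 contains the main result, Theorem 2. Earlier work is discussed in Sec. 5 and open questions in Sec. 6. Complete proofs are in Appendices A–D.

We write $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_2$ for the spectral norm of a matrix, $e_j$ for a coordinate vector and $\mathbf 1$ for the all-ones vector.

## 2. The Binary Method of Successive Approximations

Consider one neuron with inputs $x_1,\dots,x_S\in\mathbb R^d$ and objective
$$J(\theta)=\frac1S\sum_{s=1}^S\Phi_s(\theta\cdot x_s).$$
The co-states are $p_s=-\Phi_s'(\theta\cdot x_s)/S$. The summed Hamiltonian is the linear function of the weights with coefficient vector $M(\theta)=\sum_sp_sx_s$. Hence $\theta$ satisfies the PMP exactly when
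$$\theta_jM_j(\theta)\ge0\quad\text{for all }j.\tag{1}$$
For this model, with mini-batches $I_k\subseteq\{1,\dots,S\}$, Algorithm 2 of Li and Hao reads as follows.

> **Algorithm 1 (Binary MSA).** Start from $\theta^0$ and $\overline M^0=0$. For $k=0,1,\dots$:
>
> 1. Set $M^k=-|I_k|^{-1}\sum_{s\in I_k}\Phi_s'(\theta^k\cdot x_s)\,x_s$.
> 2. Set $\overline M^{k+1}=\alpha_k\overline M^k+(1-\alpha_k)M^k$.
> 3. Call weight $j$ *violated* if $\theta^k_j\overline M^{k+1}_j<0$. Obtain $\theta^{k+1}$ by flipping the violated weights with $|\overline M_j^{k+1}|\ge2\rho_k$.

Unless stated otherwise, we use their adaptive threshold: $2\rho_k$ is $\kappa$ times the largest $|\overline M^{k+1}_j|$ among the violated weights, where $\kappa\in[0,1]$. Their binary experiments take $\kappa=1/2$, and $\kappa=0$ removes the threshold. Whenever some weight is violated, at least one weight flips. We say that the MSA *converges* if $\theta^k$ is eventually constant.

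### 2.1. The Averaging Schedule

Let $\alpha_k\in[0,1)$, and call $\mu_k=1/(1-\alpha_k)$ the *window*. A schedule is *admissible* if $\alpha_1\ge1/2$ and
$$\mu_k\le\mu_{k+1}\le\mu_k+1\quad\text{for all }k.$$
Thus the window never shrinks, and it grows no faster than time. We write $\mu_\infty\in[2,\infty]$ for its limit. Examples are any constant $\alpha\in[1/2,1)$, and $\alpha_k=1-(k+1)^{-a}$ with $0<a\le1$. The case $a=1$ is the running mean.

Set $w_k=(1-\alpha_k)/(\alpha_1\cdots\alpha_k)$. Then $\overline M^k$ is a positive multiple of
$$m^k=\sum_{i<k}w_iM^i.$$
The adaptive rule is scale invariant, so we may work with $m^k$. Since $w_k/w_{k-1}=\mu_{k-1}/(\mu_k-1)$, admissibility gives
$$1\le\frac{w_k}{w_{k-1}}\le\frac1{\alpha_k}\le2,\qquad \nu_k:=\frac1{w_k}\sum_{i\le k}w_i=\mu_k(1-\alpha_0\cdots\alpha_k).\tag{2}$$
In particular $\nu_k\le\mu_\infty$. Also $\nu_k\to\mu_\infty$, because $\sum_k1/\mu_k=\infty$.

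## 3. The Square Loss

Let $\Phi_s(z)=\frac12(z-y_s)^2$, let $X$ have rows $x_s$, and put $G=X^TX/S$. We say that $X$ is in *general position* if any $\min(S,d)$ of its columns are linearly independent.

Call a binary vector $\theta$ *extremal* if it is the unique maximizer of the Hamiltonian for some co-state. This means that some $p\in\mathbb R^S$ has $\theta_j(X^Tp)_j>0$ for all $j$. In that case
$$\gamma(\theta):=\min\{u\cdot Gu:\ \|u\|_1=1,\ \theta_ju_j\ge0\text{ for all }j\}$$
is positive, since $p\cdot Xu>0$ for every such $u$. Let $K$ be the maximum of $|M_j(\theta)|$ over all $j$ and all binary $\theta$.

**Theorem 1 (Convergence Criterion).** *Run the MSA with full batches, an admissible schedule and $\kappa<1$.*

*(i) Suppose that $\theta^*$ is extremal and satisfies (1). Put*
$$\Lambda=\frac{\|G\|_2+\kappa K/(1-\kappa)}{\gamma(\theta^*)}.$$
*If $\nu_k>3\Lambda$, then $\theta^l=\theta^*$ for all $l\ge k$. In particular, the MSA converges whenever $\mu_\infty>3\Lambda$.*

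*(ii) Suppose that $X$ is in general position and $M(\theta^0)\ne0$. If the MSA converges, then its limit is extremal and satisfies (1).*

*Proof.* The MSA is a perceptron whose examples are the columns of $X$. See Appendix A. ∎

Let us discuss this criterion. By convexity, a solution of (1) minimizes $J$ over $[-1,1]^d$. All minimizers have the same outputs $X\theta$, so an extremal solution is the only minimizer. The criterion can therefore be checked by one convex quadratic program and one linear program. For rational data this takes polynomial time (Kozlov et al., 1980).

The criterion also settles the regression example of Li and Hao. Fix $X$ in general position and fix $\theta^0$. Draw $\theta^*$ uniformly and let $y=X\theta^*$. By the counting theorem of Cover (1965), $\theta^*$ is extremal with probability
$$2^{1-d}\sum_{i=0}^{S-1}\binom{d-1}{i}.$$
If it is extremal, every sufficiently long window recovers it, even without a threshold. If it is not, no admissible schedule converges, unless $X\theta^0=y$. That exception has probability at most $2^{-\min(S,d)}$. Hence convergence has a sharp transition at $S=d/2$.

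## 4. The Squared Hinge Loss

We now take $\Phi_s(z)=\frac12\max(0,1-y_sz)^2$ with labels $y_s=\pm1$. We absorb the labels into the inputs, so that $y_s=1$. The objective is still convex and continuously differentiable.

Fix an integer $b\ge1$. We allow either of two modes of operation.

- **(M1)** $\kappa=0$, and the batches have any common size. Every sample occurs in every $\Delta$ consecutive batches. This includes full batches and reshuffled passes.
- **(M2)** $\kappa\in[0,1]$ is arbitrary, and the batches are consecutive blocks of $b$ samples, taken cyclically. Here we set $\Delta=S/b$.

### 4.1. Undecidability

A two-counter machine is a finite program acting on two nonnegative integers. Each instruction halts, or increments a counter and jumps, or branches on whether a counter is zero and decrements it if it is not. There is a fixed machine for which halting from the counters $(n,0)$ is undecidable (Minsky, 1967). Let $\tau(n)\in\mathbb N\cup\{\infty\}$ be the number of counter instructions it executes from $(n,0)$.

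**Theorem 2 (Undecidability for All Admissible Schedules).** *There are integers $d,S,C$, a vector $\theta^0\in\{-1,+1\}^d$, and a computable map from $n\in\mathbb N$ to data sets $x_1,\dots,x_S\in\mathbb Q^d$ with $J(\mathbf 1)=0$, such that the following holds in both modes and for every admissible schedule.*

*(i) If the MSA converges, then $\tau(n)$ is finite and $\mu_\infty\ge2^{\tau(n)/2}$.*

*(ii) If $\tau(n)$ is finite and $\mu_\infty\ge\Delta\,2^{C(\tau(n)+n+1)}$, then the MSA converges to $\mathbf 1$.*

*Proof.* See Appendices B and C. ∎

The data do not depend on the schedule. The window may grow arbitrarily slowly, and it need not be computable. Any prescribed $\theta^0$ can be accommodated by changing the signs of input coordinates, and of the solution accordingly.

**Corollary 1.** *For these data sets:*

*(a) convergence is undecidable for each admissible schedule with $\alpha_k\to1$;*

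*(b) it is undecidable whether some constant $\alpha\in[1/2,1)$ gives convergence;*

*(c) when such an $\alpha$ exists, the window required is not bounded by any computable function of $n$.*

*Proof.* The properties in (a) and (b) are each equivalent to $\tau(n)<\infty$. A bound as in (c) would, by (i), give a computable bound on every finite $\tau(n)$, and this would decide halting. ∎

Note that the optimization problem is trivial here, since the known vector $\mathbf 1$ has zero loss and satisfies the PMP. The difficulty lies entirely in the dynamics.

Let us outline the construction. At each step of the simulation exactly one sample has nonzero loss, and that sample acts as the current instruction. Some coordinates of $m^k$ hold the state of a program, and others serve as real registers. Each update is multiplied by the unknown number $w_k$, so a register cannot count updates. We therefore store each counter in the *ratio* of two registers. Moving the contents of one register into another incurs an error of a few step sizes, however long the move takes. The program checks that its registers are large compared with this error, and restarts on a larger scale if they are not.

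### 4.2. A Fixed Averaging Parameter

A bounded window limits the computations in Theorem 2. Convergence nevertheless remains hard to decide when $d$ may grow.

**Theorem 3 (Fixed Hyperparameters).** *For each admissible schedule, for example $\alpha_k\equiv0.999$, deciding convergence is PSPACE-hard in both modes, even on data with $J(\mathbf 1)=0$. The same holds for each constant $\alpha\in[1/2,1)$ and each constant threshold $\rho_k\equiv\rho>0$, with batches as in (M1).*

*Proof.* See Appendix D. ∎

## 5. Discussion and Related Work

The results extend to related optimizers. With constant $\alpha$ and $\rho$, Algorithm 1 is the optimizer Bop of Helwegen et al. (2019), to which Theorem 3 applies. With $\kappa=0$ and the running mean, it is deterministic BinaryConnect (Courbariaux et al., 2015) with a constant step size and no clipping, to which Theorem 2 applies.

Earlier work describes limits, gives sufficient conditions, or exhibits failures. Bai et al. (2019) characterize the fixed points of BinaryConnect by a sign condition like (1). Eamaz (2026) shows that weights at rest certify optimality of the last layer over the range of the grid. Dockhorn et al. (2021) obtain error bounds through dual averaging. Long et al. (2020) and Jeong et al. (2025) prove recurrence and recovery results in Gaussian models. None of these decides whether a given run reaches a fixed point. Theorem 1 does so for the square loss, and Theorem 2 rules out an extension to all convex losses.

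The proof of Theorem 1 adapts the argument of Novikoff (1962) to moving averages and adaptive thresholds. A related link between herding and the perceptron is due to Gelfand et al. (2010). The value $d/2$ is known as the threshold for recovery by linear programming (Donoho and Tanner, 2010; Mangasarian and Recht, 2011). What we add is that the MSA attains it and cannot improve on it.

The closest hardness result is that of Chatziafratis et al. (2019). They encode polynomial-space computations in online gradient descent with real weights, and the use of samples as instructions appears there. Theorem 3 is a binary counterpart that is insensitive to the schedule. Theorem 2 goes further, to undecidability with fixed numbers of weights and samples. Other simulations use specially built networks (Welper, 2020), replicator dynamics (Andrade et al., 2023) or reflected paths (Gamarnik and Katz, 2015).

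Two ingredients of our program have precedents. Encoding counters in exponents is standard for hybrid automata (Henzinger et al., 1998). Restarting with a growing budget is used for lossy counter machines (Mayr, 2003). For those machines reachability is decidable, so lossy counters alone would not give Theorem 2. We use the fact that a moving average discounts all coordinates by the same factor. We know of no earlier undecidability result for the convergence of a binary-weight optimizer.

## 6. Conclusion and Outlook

For one binary neuron with the square loss, the maximum principle decides whether the MSA can converge. With the squared hinge loss, no algorithm does. A checkable convergence theorem for that loss can therefore give only sufficient conditions, or must restrict the data.

Our constructions are worst-case and use a prescribed initialization. We have not treated random initialization, or a positive adaptive threshold with full or shuffled batches in Theorem 2. We also do not know whether convergence is decidable for one fixed rational $\alpha$.

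# Appendix

## A. Proof of Theorem 1

**(i)** Changing the signs of columns, we may assume $\theta^*=\mathbf 1$, so that $M(\theta^*)\ge0$ entrywise. If $\theta^0=\theta^*$, no weight is ever violated. Assume therefore that $\theta^0\neq\theta^*$. Put
$$z^k=\tfrac12(\mathbf 1-\theta^k)\in\{0,1\}^d,\qquad u^k=\sum_{i<k}w_iz^i.$$
Since $M(\theta^k)=M(\theta^*)+2Gz^k$, we have $m^k\ge2Gu^k$ entrywise.

Let $g_k=\max_j\max(0,-\theta_j^km_j^{k+1})$ and $g_{-1}=0$. After the flips, $-\theta_j^{k+1}m_j^{k+1}\le\kappa g_k$ for all $j$. Hence $g_k\le\kappa g_{k-1}+Kw_k$. As $w_k$ is nondecreasing, $g_k\le Kw_k/(1-\kappa)$. Whenever $z_j^k=1$, it follows that
$$2(Gu^k)_j\le m_j^k\le\kappa Kw_k/(1-\kappa).$$
Writing $\gamma=\gamma(\theta^*)$, we obtain
$$u^{k+1}\cdot Gu^{k+1}-u^k\cdot Gu^k=2w_kz^k\cdot Gu^k+w_k^2z^k\cdot Gz^k\le\gamma\Lambda w_k^2\|z^k\|_1.$$
Summing gives $\gamma\|u^{k+1}\|_1^2\le u^{k+1}\cdot Gu^{k+1}\le\gamma\Lambda w_k\|u^{k+1}\|_1$, so
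$$\|u^{k+1}\|_1\le\Lambda w_k.\tag{3}$$

If $z^i=z^{i+1}=0$, then nothing flips at iteration $i$. Hence $m^{i+1}\ge0$, and the weights remain at $\theta^*$ forever. Suppose this happens for no $i<k$. Then every index $i\le k$ with $z^i=0$ has $z^{i-1}\ne0$, and $w_i\le2w_{i-1}$ by (2). Thus $\sum_{i\le k}w_i\le3\|u^{k+1}\|_1$, and (3) gives $\nu_k\le3\Lambda$.

**(ii)** Let $k_0$ be minimal such that $\theta^k=\theta$ for all $k\ge k_0$. Then $\theta_jm_j^{k+1}\ge0$ for all $j$ and $k\ge k_0$. Since $\sum_kw_k=\infty$, condition (1) follows.

Next, there is a nonzero vector $X^Tp$ with $\theta_j(X^Tp)_j\ge0$ for all $j$. If $M(\theta)\ne0$, take $M(\theta)$. Otherwise $k_0\ge1$, and the last flip forces $m^{k_0}\ne0$, so we may take $m^{k_0}=m^{k_0+1}$.

By general position, the columns orthogonal to $p$ are linearly independent. Choose $p'$ with $\theta_j(X^Tp')_j=1$ on those columns. For small $\varepsilon>0$, the vector $p+\varepsilon p'$ shows that $\theta$ is extremal. ∎

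## B. Running Register Automata on One Neuron

A *register automaton* has finitely many states, including an initial state $q_1$ and a different halting state, and finitely many real registers. The *sign* of a register is the sign of its value. When the value is zero, the previous sign is kept.

Each non-halting state $q$ reads one register $c$. For each sign $\sigma\in\{-1,+1\}$ it has a *rule* $(v,q')$. Here $q'\ne q$ is a state, and $v$ is a rational vector indexed by the registers, with
$$\sigma v_c\le-1,\qquad v_j\ge0\quad(j\ne c).$$
We say that $q$ *feeds* a register $j\ne c$ if $v_j>0$ in either of its rules. The requirement $q'\ne q$ can always be met by adding a parity bit to the state.

The automaton is driven by step sizes $0<\omega_0\le\omega_1\le\cdots$. All registers start at $\omega_0$. At step $i\ge1$, the automaton selects the rule for the sign it reads, adds $\omega_iv$ to the registers, and moves to $q'$. It is *proper* if, for all such step sizes, the registers fed by the current state always have sign $+$.

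**Lemma 1.** *From a proper automaton one can construct, in polynomial time, a vector $\theta^0$ and data with $J(\mathbf 1)=0$ such that the following holds in both modes and for every admissible schedule. The MSA initializes the automaton at some iteration $k_0$ and performs its $i$-th step at an iteration $k_i$, where*
$$0<k_{i+1}-k_i\le\Delta,\qquad\omega_i=2w_{k_i}/|I|,$$
*and $|I|$ is the batch size. The MSA converges if and only if the automaton halts. The quantities $d$, $S$ and $\theta^0$ depend only on $b$ and the numbers of states and registers.*

*Proof.* We use one weight for each non-halting state, one for each register, and two more called *start* and *bias*. Set $e_{\rm halt}=0$. Let $\theta^0$ equal $-1$ at start and $+1$ elsewhere.

A configuration of the automaton is *represented* as follows. The register weights are the register signs. The weight of the current state is $-1$, unless the automaton has halted. All other weights are $+1$.

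*The samples.* Let $L=1+\max\|v\|_1$, where the maximum is over all rules. For the rule $(v,q')$ of $(q,\sigma)$, take
$$x=L(e_q-e_{q'})+v+h\,e_{\rm bias}.$$
Choose $h$ so that the margin $\theta\cdot x$ equals $-1$ when $\theta_q=-1$, $\theta_c=\sigma$, and all other weights are $+1$. Then $h\ge L-\|v\|_1-1\ge0$.

For initialization, put
$$u=\frac L2\sum_qe_q-Le_{q_1}+\sum_ce_c,\qquad x_{\rm start}=(1+\|u\|_1)e_{\rm start}+u+h\,e_{\rm bias},$$
where the sums run over states and registers respectively. Here $h=\|u\|_1-\mathbf 1\cdot u\ge0$, so the margin at $\theta^0$ is $-1$.

Finally, follow each of these samples by $(d+1)b-1$ *idle* samples equal to $e_{\rm bias}$. All bias entries are nonnegative, so the bias weight never flips. Idle samples therefore always have margin $1$ and contribute nothing.

*Only one sample is active.* Let $\theta$ be $\theta^0$ or the representation of a reachable configuration. Consider the sample of a rule of $(q,\sigma)$.

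- If the state is $q$ and the sign read is $\sigma$, its margin is $-1$, by properness.
- If the state is $q$ and the sign read is $-\sigma$, its margin is $-1+2|v_c|\ge1$, again by properness.
- If $\theta_q=+1$, its margin is at least $-1+2L-2\|v\|_1\ge1$. Having $\theta_{q'}=-1$ can only increase it.

Likewise, $x_{\rm start}$ has margin at least $1$ once $\theta_{\rm start}=+1$. These bounds also give $J(\mathbf 1)=0$. Before halting, exactly one sample $x$ thus has nonzero co-state. When it occurs in the batch at iteration $k$, the vector $m$ increases by $(2w_k/|I|)\,x$. These step sizes are nondecreasing by (2).

*The updates are correct.* The first update gives $m=\omega_0x_{\rm start}$. It sets every register to $\omega_0$ and makes $m_{\rm start}$ positive forever. We claim that after step $i$,
$$m_q\in(-L\omega_i,0)\ \text{ for the current state},\qquad m_q\in(0,L\omega_i)\ \text{ for the others}.\tag{4}$$
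This holds for $i=0$. Step $i+1$ adds $L\omega_{i+1}$ at the current state and subtracts it at the next one. Since $\omega_{i+1}\ge\omega_i$, this preserves (4). The register coordinates change by $\omega_{i+1}v$, as required. Hence, once all violated weights have flipped, $\theta$ represents the new configuration.

In (M1), these flips happen at once. In (M2), each batch containing a non-idle sample is followed by $d$ idle batches. During these, $m$ is constant, and each iteration flips a violated weight if one remains. So the flips are complete before the next non-idle sample is used. In both modes, the next active sample occurs within $\Delta$ iterations.

If the automaton halts, all co-states vanish and the weights stop. Otherwise a state weight flips at each of infinitely many steps. ∎

## C. Proof of Theorem 2

Throughout, $\omega$ denotes the most recent step size, which is also the largest so far.

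### C.1. Drains and Races

To *drain* a register, the automaton reads it repeatedly. If the sign is $+$, it makes a *push*. This is the rule with entry $-1$ at that register and fixed nonnegative coefficients at some target registers. If the sign is $-$, it applies the rule whose only nonzero entry is $+2$ at that register, and the drain ends.

Every drain ends, since the step sizes are at least $\omega_0$. Suppose the register starts at $Y>0$, and let $p$ be the sum of the step sizes of the pushes. The value is nonnegative before the last push and negative after it. Hence
$$Y<p\le Y+\omega,\qquad\text{and the register ends in }(0,2\omega].\tag{5}$$
A target with coefficient $\beta$ gains exactly $\beta p$.

A *race* alternates the steps of two drains, neither of which feeds the register drained by the other. When one ends, the other is completed alone. Suppose the initial values are $Y$ and $Y'$, and the drain of $Y$ ends first. Then
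$$Y<Y'+2\omega.\tag{6}$$
Indeed, up to that moment the pushes alternate. An alternating sum of nondecreasing positive numbers is at most its last term in absolute value, so the two pushed totals differ by at most $\omega$. The first total exceeds $Y$, and the second is at most $Y'+\omega$.

### C.2. The Program

There are seven registers: $U_c,V_c$ for each counter $c\in\{1,2\}$, scratch registers $Z,Z'$, and a reservoir $R$. For $\beta,\beta'\in\{1/2,1/8\}$, define the following routine.

> **Shrink$(c;\beta,\beta')$.**
>
> 1. Race the drain of $U_c$ into $Z$, with coefficient $\beta$, against the drain of $V_c$ into $Z'$, with coefficient $\beta'$. Record which ends first.
> 2. Drain $Z$ into $U_c$ and then $Z'$ into $V_c$, both with coefficient $1$.
> 3. *Fail* if either drain in step 2 made fewer than $20$ pushes. Otherwise *pass*.

Put $a=2\cdot4^n$. The program runs in rounds.

> **Round.**
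>
> 1. Drain $U_1,V_1,U_2,V_2$, with no targets.
> 2. Drain $R$ into $(U_1,V_1,U_2,V_2,Z)$ with coefficients $(a,1,2,1,2)$. Then drain $Z$ into $R$ with coefficient $1$.
> 3. Run the counter machine from its first instruction, as follows.
>    - To increment $c$, call Shrink$(c;\frac12,\frac18)$.
>    - To test and decrement $c$, call Shrink$(c;\frac18,\frac12)$ and then Shrink$(c;\frac12,\frac12)$. If $U_c$ ends first in the second call, call Shrink$(c;\frac12,\frac18)$ and take the zero branch. Otherwise take the nonzero branch.
>    - If any call fails, begin a new round. If the machine halts, halt.

The program needs finitely many states, and $n$ enters only through the coefficient $a$. By (5), a register is positive except while it is being drained, and it is not fed during that time. So the automaton is proper, and Lemma 1 gives data with $d$, $S$ and $\theta^0$ independent of $n$. The scratch registers lie in $(0,2\omega]$ at the start of each round and of each call.

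### C.3. Error Estimate

In a given round, let $P$ be the pushed total in the drain of $R$. Define *ideal values* $(U_1^\circ,V_1^\circ,U_2^\circ,V_2^\circ)$, initially equal to $(a,1,2,1)P$. Each call Shrink$(c;\beta,\beta')$ multiplies $U_c^\circ$ by $\beta$ and $V_c^\circ$ by $\beta'$. The ratio $U_c^\circ/V_c^\circ$ is always an odd power of $2$.

**Lemma 2.** *Before and after every call, each $Y\in\{U_1,V_1,U_2,V_2\}$ satisfies*
$$Y^\circ\le Y\le Y^\circ+12\omega.\tag{7}$$
*Let $\bar\omega$ be the last step size in step 1 of a call on counter $c$.*

*(a) If the call passes, then $U_c^\circ$ and $V_c^\circ$ were both at least $21\bar\omega$ at its start, and the register with the smaller ideal value ended first.*

*(b) If the call fails, then $U_c^\circ$ or $V_c^\circ$ is less than $19\omega$ at its end.*

*Proof.* Before the first call, $Y-Y^\circ$ is the remainder left by step 1 of the round, so (7) holds by (5).

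Consider a call, and let $Y$ be the initial value of one of its two counter registers. Let $\beta\le1/2$ be its coefficient, and let $\zeta$ be the value of its scratch register after step 1. By (5),
$$\beta Y\le\zeta\le2\bar\omega+\beta(Y+\bar\omega).$$
With (7), this gives
$$\beta Y^\circ\le\zeta\le\beta Y^\circ+8.5\,\bar\omega.\tag{8}$$
The final value of the register is its remainder from step 1 plus the pushed total of step 2. By (5), this lies in $[\zeta,\zeta+3\omega]$. Hence (7) is preserved.

If the drain of the scratch register makes at least $20$ pushes, its value is still nonnegative after $19$ of them. Thus $\zeta\ge19\bar\omega$, and (8) gives $Y^\circ\ge21\bar\omega$. If the call passes, this holds for both registers. If $Y$ ended first and $Y'$ is the other register, then (6) and (7) give
$$Y^\circ<Y'^\circ+14\bar\omega<2Y'^\circ.$$
Their ratio is an odd power of $2$, so $Y^\circ<Y'^\circ$. This proves (a).

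If instead the drain makes at most $19$ pushes, then $\beta Y^\circ\le\zeta<19\omega$. This proves (b). ∎

It follows that each round performs the true computation until its first failed call. To see this, let $n_c$ be the true value of counter $c$. We claim that between instructions,
$$U_c^\circ/V_c^\circ=2\cdot4^{n_c}.$$
This holds initially, and an increment multiplies the ratio by $4$. A test first divides it by $4$. The result is $1/2$ if $n_c=0$, and at least $2$ otherwise. By Lemma 2(a), the next call distinguishes these cases correctly. In the zero case, the third call restores the ratio to $2$.

### C.4. Conclusion of the Proof

Write $\tau=\tau(n)$.

**(i)** If the MSA converges, then the automaton halts, in a round in which every call passes. So $\tau$ is finite.

By (2) and Lemma 1, the sum of all step sizes used so far is at most $\mu_\infty\omega$. Hence $P\le\mu_\infty\bar\omega$ in each call of that round. At the start of the $j$-th call on counter $c$, Lemma 2(a) gives
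$$21\bar\omega\le V_c^\circ\le2^{1-j}P.$$
Thus $j\le\log_2\mu_\infty$. There are two counters and each instruction makes a call, so $\tau\le2\log_2\mu_\infty$.

**(ii)** Let $\tau$ be finite, and suppose that the automaton never halts. Each round makes at most $3\tau$ calls, so there are infinitely many rounds and all of them fail. Let $P_r$ be the value of $P$ in round $r$, and let $\Omega_r$ be the last step size of that round. Step 2 of the round leaves more than $2P_r$ in the reservoir, so
$$P_{r+1}>2P_r.\tag{9}$$
All ideal values in round $r$ are at least $8^{-3\tau}P_r$. Since the round fails, Lemma 2(b) gives
$$\Omega_r/P_r>8^{-3\tau}/19.\tag{10}$$

We now bound the same ratio from above. By (5) and (7)–(9), every drain in round $r$ starts from a value at most $aP_r+12\Omega_r$. Its step sizes therefore sum to at most $aP_r+14\Omega_r$. The round has at most $6+12\tau$ drains. So all its step sizes sum to at most $D(P_r+\Omega_r)$, where $D=14a(6+12\tau)$.

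Put $\delta=8^{-3\tau}/(120D)$. For a suitable absolute constant $C$, the hypothesis implies $\mu_\infty\ge4\Delta/\delta$. By (2), for all large $i$,
$$\omega_{i+1}/\omega_i\le(1-1/\mu_{k_i})^{-\Delta}\le1+\delta.$$
Summing the increments of the step size over a late round gives
$$\Omega_r-\Omega_{r-1}\le\delta D(P_r+\Omega_r).$$
Since $\delta D\le1/3$, this and (9) imply
$$\frac{\Omega_r}{P_r}\le\frac34\cdot\frac{\Omega_{r-1}}{P_{r-1}}+\frac32\delta D.$$
Hence $\limsup_r\Omega_r/P_r\le6\delta D=8^{-3\tau}/20$, which contradicts (10).

The automaton therefore halts. All its registers are then positive, so the MSA converges to $\mathbf 1$. ∎

## D. Proof of Theorem 3

It is PSPACE-hard to decide whether a deterministic Turing machine, confined to $N$ binary cells with $N$ given in unary, accepts a given input.

Use one register per cell. A *toggle* reads the sign $\sigma$ of a register and applies the rule whose only nonzero entry is $-2\sigma$ at that register. Registers start at $\omega_0$. As in (4), their absolute values stay in $(0,2\omega)$, and every toggle reverses the sign.

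The automaton keeps the machine state and the head position in its own state. It first writes the input by toggles. To simulate a step, it toggles the current cell, which reveals the symbol. It toggles the cell again if the machine leaves that symbol unchanged. It halts on acceptance and toggles forever on rejection. This automaton has polynomial size, and it is proper because it feeds no register. Lemma 1 proves the first claim.

Now fix constants $\alpha$ and $\rho$, and multiply all samples by an integer $\lambda\ge1$. Inactive samples stay inactive, and the step sizes become $\omega_i=\lambda(1+\lambda)w_{k_i}/|I|$. They satisfy $\omega_{i-1}\le\alpha\omega_i$. By (4) and the corresponding bound for cells, each coordinate that changes sign at step $i\ge1$ has
$$|m_j|\ge\omega_i-\omega_{i-1}\ge(1-\alpha)\omega_i.$$
At initialization, the violated coordinates have $|m_j|\ge\omega_0$. Since $\overline M^{k+1}=(1-\alpha)m^{k+1}/w_k$, every violated weight satisfies
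$$|\overline M_j|\ge(1-\alpha)^2\lambda(1+\lambda)/S.$$
This exceeds $2\rho$ for some $\lambda=O(S)$. All violated weights then flip at once, and the simulation runs as in (M1). ∎
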